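# On the limits of finite-approximate controllability of semilinear impulsive evolution systems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which terminal conditions can be imposed exactly on a semilinear impulsive system in a real separable Hilbert space, when the semigroup is compact and the linear part is approximately controllable. We first treat bounded nonlinearities. A closed subset of a hyperplane is reached by every such system if and only if it is not a Z-set. The same criterion holds for arbitrary closed sets if the nonlinearity is required to be sufficiently small. Next, for every $n\ge0$ and every unbounded growth bound, we construct an approximately controllable heat equation that is finite-approximately controllable with respect to a subspace $D$ exactly when $\dim D\le n$. Its jumps are specially chosen, and its nonlinearity is smooth, Lipschitz, nonlocal and time-dependent. Finally, without controllability of the linear part, we separate the two notions for a heat equation with an autonomous pointwise reaction term.

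## 1. Introduction

Parabolic control systems cannot, as a rule, be steered to an arbitrary state. Approximate controllability ($A$-controllability) asks only that the terminal states be dense. Finite-approximate controllability ($F_A$-controllability) asks in addition that a finite-dimensional projection of the target be attained exactly.

The second notion goes back to Zuazua's work on semilinear heat equations [14, 15]. For linear systems it follows from the first [8]. Mahmudov [9] studied it through a variant of the resolvent condition of [4]. For the Burgers equation, Shirikyan [12] combined approximation with exact control of finite-dimensional functionals.

In impulsive systems the state jumps at prescribed instants, and the control may act through the jumps alone; see Qin and Wang [11] for heat equations. Asadzade and Mahmudov [2] considered

$$
\begin{cases}
z'(t)=Az(t)+\Omega u(t)+\mu(t,z(t)), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\\
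\Delta z(t_k)=B_kz(t_k)+D_kv_k, & k=1,\dots,p,\\
z(0)=z_0 .
\end{cases}\tag{1.1}
$$

Here $0=t_0<t_1<\dots<t_{p+1}=b$, $A$ generates a $C_0$-semigroup $S(t)$ on $H$, $U$ is a Hilbert space, $B_k\in L(H)$, and $\Omega,D_k\in L(U,H)$. Throughout this paper $H$ is a real, separable, infinite-dimensional Hilbert space. The relevant assumptions are the following.

$(A_1)$ $S(t)$ is compact for $t>0$.

$(A_2)$ $\mu(t,z)$ is strongly measurable in $t$ and continuous in $z$.

$(A_3)$ The linear part, that is, (1.1) with $\mu=0$, is $A$-controllable.

$(A_4)$ $\|\mu(t,z)\|\le N$ for some constant $N$.

According to [2, Theorem 3.1], $A$- and $F_A$-controllability are equivalent when $\mu=0$. According to [2, Theorem 4.2], $(A_1)$–$(A_4)$ imply $F_A$-controllability. We examine how far these two statements can be improved.

The first question is which conditions $z(b)\in F$, with $F$ closed, are guaranteed by $(A_1)$–$(A_4)$. Any strengthening of the $F_A$ condition for a nonzero subspace confines $z(b)$ to a hyperplane. For subsets of a hyperplane, Theorem 3.3 gives the complete answer: $F$ is reached by all such systems exactly when it is not a Z-set.

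The second question is how much of the linear equivalence survives without $(A_4)$. It is remarked in [9] that the two notions differ for nonlinear systems, and [5, Example 7] gives a planar system that is approximately but not exactly controllable in free time. We know of no earlier example under $(A_1)$–$(A_3)$. Theorem 4.1 shows that, under these assumptions and with arbitrarily slow growth of $\mu$, an $A$-controllable system can admit exactly $n$ exact linear conditions, for any $n\ge0$.

The paper is arranged as follows.

- Section 2 contains the definitions, a topological lemma and a model system.
- Section 3 studies the attainable constraints for bounded nonlinearities.
- Section 4 constructs the examples with unbounded nonlinearities.
- Section 5 treats heat equations with pointwise reaction terms.

## 2. Preliminaries

Let $PC$ be the space of functions $[0,b]\to H$ that are continuous except at $t_1,\dots,t_p$, where they are left-continuous and have right limits. It carries the supremum norm. Controls are elements $w=(u,v_1,\dots,v_p)$ of $\mathcal W=L^2([0,b],U)\times U^p$.

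**Definition 2.1.** A function $z\in PC$ is a *mild solution* of (1.1) if $z(0)=z_0$, $z(t_k^+)=(I+B_k)z(t_k)+D_kv_k$ for $1\le k\le p$, and
$$
z(t)=S(t-t_k)z(t_k^+)+\int_{t_k}^tS(t-s)\big[\Omega u(s)+\mu(s,z(s))\big]ds,\qquad t_k<t\le t_{k+1},\quad 0\le k\le p.
$$
We write $R(z_0)$ for the set of values $z(b)$ of all mild solutions, for all controls. A set $F$ is *reached* from $z_0$ if $R(z_0)\cap F\ne\emptyset$.

**Definition 2.2.** Let $D\subset H$ be a finite-dimensional subspace with orthogonal projection $\pi_D$. The system is *$F_A$-controllable with respect to $D$* if, for all $z_0,h\in H$ and $\varepsilon>0$, some $z\in R(z_0)$ satisfies
$$
\|z-h\|<\varepsilon,\qquad \pi_Dz=\pi_Dh.
$$
It is *$A$-controllable* if this holds for $D=\{0\}$, and *$F_A$-controllable* if it holds for every $D$.

For $\mu=0$ we have $z(b)=\zeta+Mw$, where $\zeta$ is the uncontrolled terminal state and $M\in L(\mathcal W,H)$. Thus $(A_3)$ says that $M$ has dense range.

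We use singular homology with integer coefficients. A space is *acyclic* if it is nonempty and its reduced homology vanishes.

**Definition 2.3.** A closed set $F\subset H$ is a *Z-set* if every continuous map $[0,1]^k\to H$, for every $k$, is a uniform limit of continuous maps into $H\setminus F$. It is *essential* if $V\setminus F$ fails to be acyclic for some nonempty open convex set $V$.

Z-sets were introduced by Anderson [1]; see also [13]. Standard examples are compact sets and closed subspaces of infinite codimension. Being essential is a homological form of having finite codimension; compare [3, 6].

The first lemma is Hopf's classical transfer construction.

**Lemma 2.1.** *Let $X$ be a finite-dimensional Euclidean space, and let $\psi:X\to X$ be continuous with $\psi-\mathrm{id}$ bounded. For open sets $O\subset X$ there are homomorphisms $\psi^!:H_k(O)\to H_k(\psi^{-1}O)$ that satisfy $\psi_*\psi^!=\mathrm{id}$ and commute with the maps induced by inclusions $O\subset O'$.*

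*Proof.* Orient $X$ and let $m=\dim X$. Poincaré duality [7, Theorem 3.35] gives isomorphisms $\mathcal D_O:H_c^{m-k}(O)\to H_k(O)$, defined by cap products with orientation classes and compatible with inclusions. Since $\psi$ is proper, we may put $\psi^!=\mathcal D_{\psi^{-1}O}\,\psi^*\,\mathcal D_O^{-1}$. This is also compatible with inclusions.

Let $C\subset O$ be compact and let $\mathbb B$ be a large closed ball. Then $\psi$ is linearly homotopic to the identity as a map $(X,X\setminus\mathbb B)\to(X,X\setminus C)$. Hence it sends the orientation class along $\psi^{-1}C$ to the orientation class along $C$. The formula $\psi_*(a\frown\psi^*\alpha)=\psi_*a\frown\alpha$ now gives $\psi_*\psi^!=\mathrm{id}$. ∎

Next we describe the model system. Fix an orthonormal basis $(e_k)$ of $H$. Let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$, $P_k=\pi_{E_k}$ and $E=\bigcup_kE_k$. Define isometries by $J_0e_k=e_{2k}$ and $J_1e_k=e_{2k-1}$.

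Let $p=2$, and fix $\beta\in C_c^\infty(t_1,t_2)$ with $0\le\beta\le1$ and $\beta_0=\int\beta>0$. Suppose that $Ae_k=-\lambda_ke_k$ with $0<\lambda_k\to\infty$, and put
$$
W=\int_{t_1}^{t_2}\beta(t)J_1^*S(t_2-t)J_1\,dt,\qquad T=S(b-t_2)W.
$$
Then $T$ is compact, and
$$
Te_k=\tau_ke_k,\qquad \tau_k\ge\beta_0e^{-b\lambda_{2k-1}}.\tag{2.1}
$$
Let $K$ be a bounded diagonal operator, $Ke_k=\kappa_ke_k$ with $\kappa_k>0$, and let $g\in C^\infty(H,H)$. The *model system* is (1.1) with $U=H$, $\Omega=0$ and
$$
B_1=-I,\qquad D_1=J_0,\qquad I+B_2=J_1^*+WKJ_0^*,\qquad D_2=0,
$$
$$
\mu(t,z)=\beta(t)\,J_1\,g\big(J_0^*S(t_2-t)z\big)\quad(t_1<t<t_2),\qquad \mu(t,z)=0\quad\text{otherwise}.
$$
This $\mu$ is of class $C^\infty$. It inherits from $g$ any global Lipschitz constant, Lipschitz continuity on bounded sets, and any bound by a nondecreasing function of the norm.

**Lemma 2.2.** *The model system satisfies $(A_1)$–$(A_3)$ and has a unique mild solution for each initial state and control. The set $R=R(z_0)$ does not depend on $z_0$, and*
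$$
\Phi(E)\subset R\subset\Phi(H),\qquad\text{where }\ \Phi(\ell)=T\big(K\ell+g(\ell)\big).\tag{2.2}
$$

*Proof.* We have $z(t_1^+)=J_0v_1$. Since $J_0^*S(t)J_1=0$, every mild solution satisfies
$$
J_0^*S(t_2-t)z(t)=J_0^*S(t_2-t_1)J_0v_1=:\ell,\qquad t_1<t\le t_2 .
$$
So the nonlinear term equals $\beta(t)J_1g(\ell)$. Conversely, this forcing produces a solution. It follows that
$$
z(t_2)=J_0\ell+J_1Wg(\ell),\qquad z(t_2^+)=W\big(K\ell+g(\ell)\big),\qquad z(b)=\Phi(\ell).
$$
As $v_1$ runs over $E$, so does $\ell$, which proves (2.2). For $g=0$ the reachable set contains $TKE=E$, so $(A_3)$ holds. Assumptions $(A_1)$ and $(A_2)$ are clear. ∎

## 3. Exact constraints for systems with bounded nonlinearity

Under $(A_2)$ solutions need not be unique, so we first construct continuous substitutes for the terminal map.

**Lemma 3.1.** *Assume $(A_1)$, $(A_2)$ and $(A_4)$, and fix $z_0$. There are continuous maps $\Theta_\delta:\mathcal W\to H$, $\delta>0$, and a compact set $\mathcal K$ with the following properties.*

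*(a) $\Theta_\delta(w)-Mw\in\mathcal K$ for all $\delta$ and $w$. Moreover, $\mathcal K$ lies within distance $C_0N$ of $\zeta$, where $C_0$ depends only on the linear part.*

*(b) If a closed set $F$ is not reached from $z_0$ and $\mathcal W_0\subset\mathcal W$ is compact, then $\Theta_\delta(\mathcal W_0)\cap F=\emptyset$ for some $\delta$.*

*Proof.* Let $\mathcal Nf\in PC$ be the solution of the linear system with forcing $f$, zero initial state and zero control. The operator $\mathcal N$ is bounded from $L^1([0,b],H)$ to $PC$.

By $(A_1)$, the functions $\int_{t_k}^{\,\cdot}S(\cdot-s)f(s)\,ds$ with $\|f\|_\infty\le N$ form a relatively compact subset of $C([t_k,t_{k+1}],H)$; see the proof of [10, Theorem 6.2.1]. By induction over the jumps, $\{\mathcal Nf:\|f\|_\infty\le N\}$ is relatively compact in $PC$. Let $\mathcal K$ be the closure of $\{\zeta+(\mathcal Nf)(b):\|f\|_\infty\le N\}$.

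Following Tonelli's method, replace $\mu(t,z(t))$ by $\mu(t,z(t-\delta))$, with $z=z_0$ at negative times. The resulting equation is solved uniquely in steps of length $\delta$. By dominated convergence at each step, its solution depends continuously on $w$. Let $\Theta_\delta(w)$ be its value at $b$. Then (a) holds.

If (b) fails, there are $\delta_i\to0$ and $w_i\in\mathcal W_0$ whose delayed solutions $z_i$ end in $F$. Along a subsequence, $w_i\to w$ and $z_i\to z$ in $PC$. Left-continuity gives $z_i(t-\delta_i)\to z(t)$ for $t>0$. By dominated convergence, $z$ is a mild solution with $z(b)\in F$, a contradiction. ∎

**Theorem 3.1.** *Under $(A_1)$–$(A_4)$, every essential closed set is reached from every initial state.*

*Proof.* Suppose that the closed set $F$ is not reached from $z_0$. Let $V$ be nonempty, open and convex. We show that $V\setminus F$ is acyclic.

**Step 1.** Let $C\subset V$ be nonempty and compact, and let $0<2\varepsilon<\operatorname{dist}(C,H\setminus V)$. By $(A_3)$ there is a finite-dimensional subspace $X\subset\operatorname{Ran}M$ with $\|y-\pi_Xy\|<\varepsilon$ for all $y\in C\cup\mathcal K$. Choose a linear map $\Xi:X\to\mathcal W$ with $M\Xi x=x$, and put
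$$
O=\{x\in X:\operatorname{dist}(x,C)<\varepsilon\},\qquad O'=\operatorname{conv}O,\qquad \Psi=\Theta_\delta\circ\Xi,\qquad \psi=\pi_X\Psi.
$$
Then $\pi_XC\subset O$. Since $V$ is convex, every point within distance $\varepsilon$ of $O'$ belongs to $V$. By Lemma 3.1(a),
$$
\|\psi(x)-x\|\le\max_{y\in\mathcal K}\|y\|,\qquad \|\Psi(x)-\psi(x)\|<\varepsilon .\tag{3.1}
$$
Hence $\psi^{-1}O'$ lies in a compact subset of $X$ that does not depend on $\delta$. By Lemma 3.1(b), we can fix $\delta$ so that
$$
\Psi(\psi^{-1}O')\subset V\setminus F.\tag{3.2}
$$
By (3.1) and Brouwer's theorem, $\psi$ is onto. Therefore $V\setminus F\ne\emptyset$.

**Step 2.** Let $c\ne0$ be a $k$-cycle in $V\setminus F$, with coefficient sum zero if $k=0$. Apply Step 1 with $C$ the support of $c$, requiring also that $2\varepsilon<\operatorname{dist}(C,F)$. The projected cycle $c'=(\pi_X)_\#c$ lies in $O$, and a linear homotopy shows that it is homologous to $c$ in $V\setminus F$.

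Put $a=\psi^![c']\in H_k(\psi^{-1}O)$. Since $O'$ is convex, $[c']$ vanishes in $H_k(O')$. By Lemma 2.1, $a$ vanishes in $H_k(\psi^{-1}O')$. So (3.2) gives $\Psi_*a=0$ in $H_k(V\setminus F)$.

On $\psi^{-1}O$, the segments from $\psi(x)$ to $\Psi(x)$ stay within $2\varepsilon$ of $C$, hence in $V\setminus F$. Consequently, in $H_k(V\setminus F)$,
$$
[c]=[c']=\psi_*a=\Psi_*a=0.\qquad∎
$$

**Corollary 3.1.** *Assume $(A_1)$–$(A_4)$. Let $\mathcal G:H\to\mathbb R^m$ be continuous, and differentiable at $h$ with surjective derivative. For all $z_0$ and $\varepsilon>0$, some $z\in R(z_0)$ satisfies $\mathcal G(z)=\mathcal G(h)$ and $\|z-h\|\le\varepsilon$.*

*Proof.* Let $F$ be the set defined by these two conditions, and let $V$ be the open ball of radius $\varepsilon$ about $h$. If $\Xi$ is a linear right inverse of $\mathcal G'(h)$, then $\mathcal G(h+\Xi s)-\mathcal G(h)=s+o(|s|)$. On a small sphere, this map is homotopic to the inclusion into $\mathbb R^m\setminus\{0\}$, and it factors through $V\setminus F$. Hence $\tilde H_{m-1}(V\setminus F)\ne0$, and Theorem 3.1 applies. ∎

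The case $\mathcal G=\pi_D$ is [2, Theorem 4.2]. The next construction sets the limit for such extensions.

**Theorem 3.2.** *For every Z-set $F\subset H$ there is a linear part satisfying $(A_1)$ and $(A_3)$, with $A$ self-adjoint and $p=2$, that has the following property. For every $N>0$ there is a $C^\infty$ nonlinearity, Lipschitz in $z$ on bounded sets and with $\|\mu\|\le N$, for which $F$ is not reached from any initial state.*

*Proof.* We may assume $F\neq\emptyset$. Let $Qe_k=e_k/k$, and write $\ell_k=\langle\ell,e_k\rangle$. Let $\mathcal C$ be the vector space of maps
$$
\ell\mapsto\phi(\|\ell\|^2,\ell_1,\dots,\ell_k),\qquad \phi\in C^\infty(\mathbb R^{k+1},E_{k'}),\quad k,k'\ge1.
$$
These maps are smooth, and Lipschitz on bounded sets.

**Step 1.** Fix $i\ge1$. We construct $G^i_m\in\mathcal C$, $m\ge1$, such that
$$
\|G_m^i\|\le\beta_04^{-m-i}\ \text{ on }H,\qquad G_m^i(\ell)=0\ \text{ for }\|\ell\|\le m-2,
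$$
and such that $\Phi_m=Q+G_1^i+\dots+G_m^i$ maps $\{\|\ell\|<m\}$ to a set at positive distance $d_m$ from $F$. Start with $\Phi_0=Q$ and $d_0=\infty$.

Given $\Phi_{m-1}$, let $0<\varepsilon<\min\{d_{m-1},\beta_04^{-m-i}\}$ and $\mathbb B=\{\|\ell\|\le m+1\}$. Since $P_kQ\to Q$ in norm, $\Phi_{m-1}$ is within $\varepsilon/2$ on $\mathbb B$ of a map in $\mathcal C$. The restriction of that map to $\mathbb B$ factors through a compact finite-dimensional box. Apply the Z-set property on this box, and then approximate uniformly by a polynomial with coefficients in $E$. This gives $\Psi\in\mathcal C$ with
$$
\|\Psi-\Phi_{m-1}\|<\varepsilon\ \text{ on }\mathbb B,\qquad \rho:=\operatorname{dist}(\Psi(\mathbb B),F)>0.
$$
For large $k$, the map $q=P_k(\Psi-\Phi_{m-1})\in\mathcal C$ satisfies $\Phi_{m-1}+q=\Psi+(I-P_k)Q$. Enlarging $k$, we can keep this sum at distance at least $\rho/2$ from $F$ on $\mathbb B$.

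Let $\theta$ be a smooth function of $\|\ell\|^2$ with values in $[0,1]$, equal to $1$ for $m-1\le\|\ell\|\le m$ and to $0$ for $\|\ell\|\le m-2$ and $\|\ell\|\ge m+1$. Put $G_m^i=\theta q$. Then $\|G_m^i\|\le\varepsilon$ and $d_m\ge\min\{d_{m-1}-\varepsilon,\rho/2\}>0$.

The map $Q+\sum_mG_m^i$ coincides with $\Phi_m$ for $\|\ell\|\le m-1$. It therefore takes no value in $F$.

**Step 2.** Choose integers $0=k_0<k_1<\cdots$ such that $k_r\ge2^r$ for $r\ge1$, and $G_m^i(H)\subset E_{k_{m+i}}$ for all $m,i$. Each $k_r$ is subject to finitely many conditions. Define
$$
\lambda_{2k-1}=\lambda_{2k}=\frac{r\log2}{b}\qquad\text{for }k_{r-1}<k\le k_r .
$$
By (2.1), $\tau_k\ge\beta_02^{-r}$ for $k\le k_r$. Since $k>k_{r-1}$ implies $k\ge2^{r-1}$, the numbers $\kappa_k=1/(k\tau_k)$ are at most $2/\beta_0$. They define a bounded operator $K$ with $TK=Q$, and so fix the linear part of a model system.

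The map $g^i=\sum_mT^{-1}G_m^i$ is a finite sum on bounded sets, and
$$
\|g^i\|\le\sum_{m\ge1}\beta_0^{-1}2^{m+i}\,\beta_04^{-m-i}=2^{-i}.
$$
Take $g=g^i$ with $2^{-i}\le N$. Then $\Phi=Q+\sum_mG_m^i$, and Lemma 2.2 gives $R\cap F=\emptyset$. ∎

**Theorem 3.3.** *For a closed set $F\subset H$, consider the following statements.*

*(i) $F$ is essential.*

*(ii) Every system (1.1) satisfying $(A_1)$–$(A_4)$ reaches $F$ from every initial state.*

*(iii) For every linear part satisfying $(A_1)$ and $(A_3)$ there is $N>0$ such that $F$ is reached from every initial state whenever $(A_2)$ holds and $\|\mu\|\le N$.*

*(iv) $F$ is not a Z-set.*

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv). If $F$ lies in a closed affine hyperplane, all four statements are equivalent.*

*Proof.* Theorem 3.1 gives (i) $\Rightarrow$ (ii), the implication (ii) $\Rightarrow$ (iii) is immediate, and Theorem 3.2 gives (iii) $\Rightarrow$ (iv).

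**Step 1: (iv) $\Rightarrow$ (iii).** There are a continuous map $\phi:[0,1]^k\to H$ and $\varepsilon>0$ such that every continuous map within $\varepsilon$ of $\phi$ meets $F$. Project $\phi-\zeta$ onto a large finite-dimensional subspace of $\operatorname{Ran}M$ and apply a right inverse of $M$. This gives a continuous $w:[0,1]^k\to\mathcal W$ with $\|\zeta+Mw-\phi\|<\varepsilon/2$.

If $C_0N<\varepsilon/2$, then $\Theta_\delta\circ w$ meets $F$ for every $\delta$, by Lemma 3.1(a). So $F$ is reached, by Lemma 3.1(b).

**Step 2: (iv) $\Rightarrow$ (i) in a hyperplane.** This is a standard argument of infinite-dimensional topology (compare [3, 6, 13]), which we include for completeness. After a translation, write $H=H_0\times\mathbb R$ and $F=F_0\times\{0\}$, and use the maximum of the two norms. Suppose that $F$ is not essential.

An open ball that meets $H_0\times\{0\}$ has the form $V=V_0\times(-r,s)$ with $r,s>0$. Then $V\setminus F$ is the union of the open sets
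$$
V^+=V\setminus\big(F_0\times(-r,0]\big),\qquad V^-=V\setminus\big(F_0\times[0,s)\big).
$$
They deformation retract onto $V_0\times\{s/2\}$ and $V_0\times\{-r/2\}$, so both are contractible. Since $V\setminus F$ is acyclic, $V^+\cap V^-$ is nonempty, and it is path-connected by the Mayer–Vietoris sequence. Thus $V\setminus F$ is simply connected by van Kampen's theorem, and all its homotopy groups vanish by the Hurewicz theorem. The same conclusion is obvious for balls that miss the hyperplane.

Given a continuous $\phi:[0,1]^k\to H$ and $\eta>0$, triangulate the cube so that the image of each simplex has diameter less than $\eta$. Define $\phi'$ on the vertices, with values outside $F$ and within $\eta$ of $\phi$.

Suppose that $\phi'$ is defined on the $j$-skeleton, avoids $F$, and satisfies $\|\phi'-\phi\|<(2j+1)\eta$ there. The boundary of a $(j+1)$-simplex with a vertex $x$ is then mapped into $V\setminus F$, where $V$ is the ball of radius $(2j+2)\eta$ about $\phi(x)$. Extend $\phi'$ over the simplex inside $V\setminus F$. The extension satisfies $\|\phi'-\phi\|<(2j+3)\eta$.

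After $k$ steps we have a map into $H\setminus F$ within $(2k+1)\eta$ of $\phi$. Hence $F$ is a Z-set. ∎

**Remark 3.1.** Let $D\ne\{0\}$. Adding any closed condition to $\pi_Dz(b)=\pi_Dh$ and $\|z(b)-h\|\le\varepsilon$ defines a closed subset of a hyperplane. Theorem 3.3 therefore decides every strengthening of this kind of [2, Theorem 4.2]. It concerns the whole class of systems: the generator in Theorem 3.2 depends on $F$.

## 4. $F_A$-controllability of systems with unbounded nonlinearity

From now on $H=L^2(0,\pi)$, $A$ is the Dirichlet Laplacian, $e_k=\sqrt{2/\pi}\,\sin kx$ and $\lambda_k=k^2$. We fix $L>0$ and a nondecreasing unbounded function $\Lambda:[0,\infty)\to(0,\infty)$. Replacing $\Lambda$ by a smaller function, we may assume that $\Lambda(r)\le1+\sqrt r$.

Let $\chi:H\to[0,1]$ be smooth and Lipschitz, with constant $c$, equal to $1$ for $\|y\|\le\frac12$ and to $0$ for $\|y\|\ge1$. Put $a_j=-\sum_{i\le j}ie_i$. The following lemma lets us prescribe the reachable set up to a locally compact remainder.

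**Lemma 4.1.** *For $j\ge1$, let $\Gamma_j$ be a smooth bounded Lipschitz map from $H$ into a finite-dimensional subspace of $E$, with $\Gamma_j(y)=a_j$ for $\|y\|\ge\frac12$. There is a model system with $\operatorname{Lip}g\le L$ and $\|g(\ell)\|\le\Lambda(\|\ell\|)$ for which*
$$
\bigcup_j\Gamma_j(E)\subset R\subset\Sigma\cup\bigcup_j\Gamma_j(H),\tag{4.1}
$$
*where $\Sigma$ is closed and its bounded subsets are relatively compact.*

*Proof.* **Step 1: construction.** Let $\gamma_j=T^{-1}(\Gamma_j-a_j)$. Choose $\eta>0$ with $(1+2c)\eta\le L/2$, and $\rho_j\ge1$ with $\operatorname{Lip}\gamma_j\le L\rho_j/2$. Since $\Lambda$ is unbounded, we can choose successively, with $r_0=0$,
$$
r_j\ge\max\Big\{\rho_j,\ 8r_{j-1},\ \frac{cj}{L\tau_j}\Big\}
\quad\text{such that}\quad
\Lambda(r_j/2)\ge\|T^{-1}a_j\|+2\eta\rho_j+\sup\|\gamma_j\|.\tag{4.2}
$$
Put
$$
\kappa_j=\min\Big\{\frac{\eta}{2r_j},\ \frac1{\tau_jr_{j+1}}\Big\},\qquad y_j(\ell)=\frac{\ell-2r_je_j}{\rho_j},
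$$
so that $\|K\|\le\eta$. Define
$$
g(\ell)=\sum_{j\ge1}\Big[-\frac j{\tau_j}\big(1-\chi(\ell/r_j)\big)e_j-\chi\big(y_j(\ell)\big)K\ell+\gamma_j\big(y_j(\ell)\big)\Big].
$$

**Step 2: bounds.** The first term in the $j$-th bracket vanishes for $\|\ell\|\le r_j/2$ and is constant for $\|\ell\|\ge r_j$. The other two vanish unless $\|y_j(\ell)\|<1$. In that case
$$
r_j<\|\ell\|<3r_j<r_{j+1}/2,\qquad \|K\ell\|\le2r_j\kappa_j+\eta\rho_j\le2\eta\rho_j .
$$
So the sum is locally finite and $g$ is smooth. At any point at most one bracket has a nonzero derivative, through either its first term or its last two. The norm of this derivative is at most $cj/(\tau_jr_j)\le L$ in the first case, and at most $\eta+2c\eta+L/2\le L$ in the second.

We have $g(\ell)=0$ for $\|\ell\|\le r_1/2$. For $r_j/2\le\|\ell\|\le r_{j+1}/2$, condition (4.2) gives $\|g(\ell)\|\le\Lambda(r_j/2)\le\Lambda(\|\ell\|)$.

**Step 3: the reachable set.** If $\|y_j(\ell)\|\le\frac12$, then $g(\ell)=T^{-1}a_j-K\ell+\gamma_j(y_j(\ell))$, and so $\Phi(\ell)=\Gamma_j(y_j(\ell))$. Since $y_j(E)=E$, Lemma 2.2 gives the first inclusion in (4.1).

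Let $H'$ be the set of $\ell$ with $\|y_j(\ell)\|>\frac12$ for all $j$, and let $\Sigma=\overline{\Phi(H')}$. The second inclusion then holds. If $\ell\in H'$ and $r_j\le\|\ell\|<r_{j+1}$, then for some $\theta\in[0,1]$,
$$
\langle\Phi(\ell),e_j\rangle=\theta\tau_j\kappa_j\ell_j-j\le1-j .
$$
Thus $\|\Phi(\ell)\|\to\infty$ as $\|\ell\|\to\infty$ in $H'$. Every bounded part of $\Phi(H')$ therefore lies in the image of a bounded set under the compact operator $T$. This proves the assertion about $\Sigma$. ∎

**Theorem 4.1.** *Let $n\ge0$ be an integer, let $0<t_1<t_2<b$, and let $L$ and $\Lambda$ be as above. There are jump operators and a map $\mu\in C^\infty([0,b]\times H,H)$, with*
$$
\|\mu(t,z)-\mu(t,z')\|\le L\|z-z'\|,\qquad \|\mu(t,z)\|\le\Lambda(\|z\|),
$$
*such that (1.1), with the Dirichlet Laplacian, $U=H$ and $\Omega=0$, satisfies $(A_1)$–$(A_3)$ and has a reachable set $R$ independent of $z_0$. Moreover, for every finite-dimensional subspace $D$:*

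*(i) the system is $A$-controllable, and $\pi_DR=D$;*

*(ii) the system is $F_A$-controllable with respect to $D$ if and only if $\dim D\le n$;*

*(iii) if $\dim D>\max\{n,1\}$, then $R\cap(y+D^\perp)$ is nowhere dense in $y+D^\perp$ for almost every $y\in D$.*

*Proof.* We apply Lemma 4.1. Note that $\Sigma$ meets every closed affine subspace of finite codimension in a relatively nowhere dense set, because the balls of such a subspace are not relatively compact. Let $E_{\mathbb Q}$ be the set of vectors in $E$ with rational coordinates.

**Step 1: the case $n\ge1$.** Enumerate as $(\alpha_j)$ all affine maps $s\mapsto x+\sum_{i\le n}s_if_i$ with $x,f_i\in E_{\mathbb Q}$. Fix $s^*\in\mathbb R^n\setminus[-1,1]^n$, and $\vartheta\in C_c^\infty(\mathbb R^n)$ with $\vartheta=1$ on $[-1,1]^n$ and $\vartheta(s^*)=0$. Put
$$
G_j(s)=a_j+\vartheta(s)\big(\alpha_j(s)-a_j\big),\qquad
\sigma(y)=s^*+\chi(2y)\Big(4\sqrt n\,\big(\langle y,e_i\rangle\big)_{i\le n}-s^*\Big).
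$$
The maps $\Gamma_j=G_j\circ\sigma$ satisfy the hypotheses of Lemma 4.1, and $\sigma(E)\supset[-1,1]^n$. Hence
$$
\bigcup_j\alpha_j([-1,1]^n)\subset R\subset\Sigma\cup\bigcup_jG_j(\mathbb R^n).
$$

Let $m=\dim D\le n$ and $h\in H$. Choose $f_1,\dots,f_m\in E_{\mathbb Q}$ whose projections form a basis of $D$. For $x\in E_{\mathbb Q}$, the equation $\pi_D(x+\sum s_if_i)=\pi_Dh$ has a solution with $|s|\le C\|x-h\|$, where $C$ does not depend on $x$. For $x$ close to $h$, the point $x+\sum s_if_i$ belongs to $R$, and it tends to $h$ as $x\to h$. This proves $F_A$-controllability with respect to $D$.

If $\dim D>n$, each set $\pi_DG_j(\mathbb R^n)$ is a smooth image of $\mathbb R^n$, hence null in $D$. For $y$ outside the union of these sets, $R\cap(y+D^\perp)\subset\Sigma$. This proves (iii) and the rest of (ii).

**Step 2: construction for $n=0$.** Let $O_i$ be the open ball of radius $\frac12$ about $e_i$. These balls have disjoint closures. Enumerate $E_{\mathbb Q}\setminus\{0\}$ as $(f_i)_{i\ge2}$.

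For $x\in E_{\mathbb Q}\cap O_i$ with $x\ne e_1$, let $I_x$ be the closed segment from $x$ to $\partial O_i$ in the direction $x-e_1$ if $i=1$, and in the direction $f_i$ if $i\ge2$. Thus the segments are radial in the first ball and parallel in each of the others. Put
$$
Y=\Big(E\setminus\bigcup_iO_i\Big)\cup\bigcup_xI_x .
$$
This subset of $E$ contains $E_{\mathbb Q}\setminus\{e_1\}$ and every $a_j$.

Any two points of $Y$ are joined by a polygonal path in $Y$. It suffices to check this for $x,x'\in E\setminus\bigcup_iO_i$. Choose $e_k$ orthogonal to both, and use the vertices $x$, $x-e_k$, $x'-e_k$, $x'$. Moving from $x$ or $x'$ in the direction $-e_k$ increases the distance to every $e_i$. On the middle segment the $k$-th coordinate equals $-1$. So the path misses every $O_i$.

Enumerate $E_{\mathbb Q}\setminus\{e_1\}$ as $(x_j)$. Let $G_j:[0,1]\to Y$ be a polygonal path from $a_j$ to $x_j$, parametrized smoothly by stopping to infinite order at its vertices. Lemma 4.1 with $\Gamma_j(y)=G_j(\chi(2y))$ gives
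$$
\{x_j:j\ge1\}\subset R\subset\Sigma\cup\bigcup_jG_j([0,1])\subset\Sigma\cup Y .
$$
In particular $R$ is dense, and (iii) follows as in Step 1.

**Step 3: failure for every $D\ne\{0\}$ when $n=0$.** Take $0\ne d\in D$. We find a ball $O_i$ and a hyperplane $\mathcal P$ with normal $d$ that meets $O_i$ but misses $Y\cap O_i$.

Suppose first that $\langle f_i,d\rangle\ne0$ for all $i$. Every point of $Y\cap O_1$ has the form $e_1+sf_i$ with $s\ge1$, so we can take $O_1$ and $\mathcal P=e_1+d^\perp$.

Suppose instead that $\langle f_i,d\rangle=0$ for some $i$. Then $\langle\cdot,d\rangle$ takes only countably many values on $Y\cap O_i$, whereas its values on $O_i$ fill an interval. Take for $\mathcal P$ the level set of any remaining value.

In either case, choose $h\in(\mathcal P\cap O_i)\setminus\Sigma$ and a ball about $h$ contained in $O_i\setminus\Sigma$. Every $z\in R$ in this ball belongs to $Y\cap O_i$. Hence $z\notin\mathcal P$, and $\pi_Dz\ne\pi_Dh$. This completes the proof of (ii).

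**Step 4: projections.** $A$-controllability is the case $D=\{0\}$ of (ii). Since $\pi_DTKE=D$, there is a linear map $\Xi:D\to E$ with $\pi_DTK\Xi y=y$. As $\Lambda(r)\le1+\sqrt r$,
$$
\pi_D\Phi(\Xi y)=y+o(\|y\|)\qquad\text{as }\|y\|\to\infty.
$$
By Brouwer's theorem this map is onto $D$, and (2.2) gives $\pi_DR=D$. ∎

**Remark 4.1.** No unbounded growth bound can replace $(A_4)$ in [2, Theorem 4.2] or in Theorem 3.1. This remains true if one assumes in addition that the semilinear system is $A$-controllable and exactly controllable in every finite-dimensional projection. Taking $n$ large, one may also assume $F_A$-controllability up to any fixed dimension.

## 5. Application

Consider the impulsive heat equation with a pointwise reaction term,
$$
\xi_t=\xi_{xx}+\Omega u+f(\xi),\quad x\in(0,\pi),\qquad \xi(t,0)=\xi(t,\pi)=0.\tag{5.1}
$$

First take the jumps $\Delta\xi(t_k)=-\xi(t_k)-v_k$ used in [2, Section 5], with $U=H$, and let $f$ be bounded and continuous. Since $S(b-t_p)$ has dense range, $(A_1)$–$(A_4)$ hold. For $h\notin E_m$, Corollary 3.1 applies to
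$$
\mathcal G(\xi)=\big(\langle\xi,e_1\rangle,\dots,\langle\xi,e_m\rangle,\|\xi\|^2\big).
$$
Thus $h$ can be approximated while its first $m$ Fourier coefficients and its energy are matched exactly.

Next we separate $A$- from $F_A$-controllability within the class (5.1). Let $\Omega=0$ and $U=\mathbb R$, and take the jumps
$$
\xi(t_1^+)=v\sin x,\qquad \xi(t_2^+)=\Pi\xi(t_2),\qquad \Pi\xi=\sum_{k\ge1}\langle\xi,e_{2k+1}\rangle e_k.\tag{5.2}
$$
The whole control is the single number $v$. Here $(A_3)$ fails, since $\xi(b)=0$ when $f=0$.

**Theorem 5.1.** *For $L$ and $\Lambda$ as in Section 4, there is $f\in C^\infty(\mathbb R)$ with $|f'|\le L$ and $|f(s)|\le\Lambda(|s|)$ such that (5.1)–(5.2) is $A$-controllable but is not $F_A$-controllable with respect to any $D$ with $\dim D\ge2$.*

*Proof.* Let $\xi$ and $\tilde\xi$ solve the equation on an interval $(s_0,s_1]$ without jumps, with reaction terms $f$ and $\tilde f$, where $\tilde f$ is $L$-Lipschitz. Gronwall's inequality gives
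$$
\|\tilde\xi(s_1)-\xi(s_1)\|\le e^{Lb}\Big(\|\tilde\xi(s_0^+)-\xi(s_0^+)\|+\int_{s_0}^{s_1}\|(\tilde f-f)(\xi(t))\|\,dt\Big).\tag{5.3}
$$

**Step 1.** Let $\tau=t_2-t_1$. For $q\in C[0,1]$ put
$$
\mathcal Tq=\Pi\int_0^\tau S(\tau-s)\,q(e^{-s}\sin x)\,ds .
$$
The function $\sin^{2k+1}x$ is a combination of $e_1,e_3,\dots,e_{2k+1}$ with nonzero last coefficient. So for $q(r)=r^{2k+1}$ with $k\ge1$, the vector $\mathcal Tq$ lies in $E_k$ and has nonzero $k$-th coordinate. These vectors span $E$. Each such $q$ is a uniform limit on $[0,1]$ of functions in $C_c^\infty(0,\infty)$. Hence $\mathcal T(C_c^\infty(0,\infty))$ is dense in $H$.

**Step 2.** Let $(h_j)$ be dense in $H$, and put $f_0=0$ and $m_0=1$. Suppose that $f_{j-1}\in C_c^\infty(0,m_{j-1})$ satisfies the two required bounds. Let $\Psi$ be the solution map $\xi(t_2^+)\mapsto\xi(b)$ for $f_{j-1}$. It is continuous, and it has dense range by the first example of this section, with one jump at $t_2$. By Step 1 there is $q\in C_c^\infty(0,\infty)$ with $\|\Psi(\mathcal Tq)-h_j\|<1/j$.

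Put $f^v=f_{j-1}+q(\cdot/v)$. For large $v$ the second summand is supported to the right of $m_{j-1}$, and $f^v$ satisfies both bounds. Let $\xi^v$ be the solution with reaction term $f^v$ and control $v$. The functions $f^v$ are uniformly bounded, so the maximum principle gives
$$
|\xi^v(t_1+s,x)-ve^{-s}\sin x|\le C,\qquad 0<s\le\tau,
$$
with $C$ independent of $v$. Therefore $f^v(\xi^v(t_1+s,x))\to q(e^{-s}\sin x)$ pointwise and boundedly as $v\to\infty$. Since $\Pi e_1=0$, we obtain $\xi^v(t_2^+)\to\mathcal Tq$.

Also $f^v\to f_{j-1}$ pointwise and boundedly, so (5.3) gives $\xi^v(b)\to\Psi(\mathcal Tq)$. Fix a large $v^{(j)}$ for which the terminal state is within $1/j$ of $h_j$, and put $f_j=f^{v^{(j)}}$.

Take $m_j\ge m_{j-1}+1$ beyond the support of $f_j$. If $\tilde f$ is $L$-Lipschitz and equals $f_j$ on $(-\infty,m_j]$, then
$$
|(\tilde f-f_j)(s)|\le L|s|\,\mathbf 1_{\{s>m_j\}}.
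$$
By (5.3) on $(t_1,t_2]$ and $(t_2,b]$, and dominated convergence, we can take $m_j$ so large that, for every such $\tilde f$, the control $v^{(j)}$ leads to within $2/j$ of $h_j$.

**Step 3.** The sequence $(f_j)$ is eventually constant on each bounded interval. Its limit $f$ is smooth, satisfies both bounds, and equals $f_j$ on $(-\infty,m_j]$. Hence the reachable set for $f$, which does not depend on the initial state, is dense.

By (5.3), the map $v\mapsto\xi(b)$ is Lipschitz. If $\dim D\ge2$, the projection of this curve onto $D$ is a null set. So $\pi_D\xi(b)=\pi_Dh$ has no solution for some $h$. ∎

## 6. Conclusion

For compact semigroups, approximately controllable linear parts and bounded nonlinearities, a closed constraint inside a hyperplane can always be met exactly if and only if it is not a Z-set. Under any unbounded growth bound, there are approximately controllable systems for which finite-approximate controllability stops at any prescribed dimension, including zero.

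Two questions are not settled here. We do not know whether (ii) and (iv) of Theorem 3.3 are equivalent for closed sets that lie in no hyperplane. Nor do we know whether Theorem 4.1, with its controllable linear part, can be realized by an autonomous pointwise reaction term.
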